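\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\begin{document}

\title{Chaos of hierarchical frequency clusters under slow nearest-spike plasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

We study identical, tonically firing neurons with symmetric, hard-bounded spike timing-dependent plasticity, where each spike is paired with the latest spike of the other neuron. We consider any number of individually stable clusters with pairwise incommensurate periods, net potentiation inside clusters and net depression between them. For a small update size $\delta$, we prove that the clusters persist, and we compute the leading Lyapunov exponents to first order in $\delta$ for an open set of initial states. In the weak-coupling limit the exponents are explicit functions of the cluster sizes. They are proportional to the slope of the plasticity function at one firing period, which the averaged rule does not determine. If this slope is positive, the interaction satisfies explicit sign conditions, and the largest of $M$ clusters holds at least half of the neurons, then $M-1$ exponents are positive.

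We also treat two internally synchronous clusters whose sizes are chosen close to the fusion threshold. Under further inequalities on the interaction and the plasticity, for large networks and a positive fraction of small $\delta$, the beat durations asymptotically have the statistics of independent random variables with an explicit law. We verify all hypotheses for Stuart--Landau oscillators with the plasticity function of R\"ohr et al. We do not verify those on the neuron for the Hodgkin--Huxley equations.

\section*{Author summary}

Plasticity can split a population of identical neurons into groups that fire at slightly different rates. The beats between the groups have been proposed as a source of slow brain rhythms. The usual averaged description of two groups gives periodic beats, whereas measured rhythms are irregular. We keep every synaptic update and find what averaging loses: when one group overtakes another, the change of a synapse depends on which group fires first. Under stated conditions on the neuron and the learning rule, this effect makes hierarchical cluster states weakly chaotic. For suitably chosen pairs of groups on the verge of merging, it even makes the slow rhythm statistically random, without noise or heterogeneity.

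\section*{Introduction}

Adaptive networks of identical oscillators often split into synchronous groups of different sizes and frequencies \cite{Popovych,Kasatkin}. R\"ohr, Berner, Lameu, Popovych and Yanchuk \cite{Roehr} found such hierarchical clusters in simulations of Hodgkin--Huxley (HH) neurons with symmetric spike timing-dependent plasticity (STDP). They suggested that the beats between clusters contribute to slow fluctuations of brain signals. They explained the two-cluster state by a planar phenomenological model, in which it is a stable periodic orbit.

The mathematical theory mostly concerns models in which the individual updates are replaced by a continuous function of phase differences; see \cite{Duchet} for a comparison of the two descriptions. For such models there are explicit and asymptotic multi-cluster solutions, which are periodic or quasi-periodic \cite{Berner}, and existence theorems for invariant tori \cite{Feketa}. Chaotic frequency clusters have been found numerically \cite{Augustsson}. For networks without plasticity, Bick and Ashwin \cite{Bick} suggested that frequency clusters (weak chimeras) should typically be chaotic. Their construction gives positive Lyapunov exponents in the limit of uncoupled populations, with numerical evidence at nonzero coupling.

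In this paper we analyse the spiking network with its event-driven rule. Suppose that two clusters with periods $T_\mu$ and $T_\nu$ fire almost together. A synapse between them receives the increments $W(T_\nu)$ and $W(0)$ if $\mu$ fires first, but $W(T_\mu)$ and $W(0)$ otherwise. For stable, pairwise nonresonant clusters and slow plasticity that depresses the synapses between them, this jump determines the leading Lyapunov exponents (Theorem~\ref{t1}). For weak coupling we diagonalize the resulting matrix and obtain a criterion for hyperchaos, that is, for several positive exponents (Theorem~\ref{t2}). This chaos needs no tuning, but it is weak. For two internally synchronous clusters in a narrow range of sizes near fusion, and under additional hypotheses, the discreteness of the updates randomizes the slow rhythm itself (Theorem~\ref{t3}).

Several ideas come from earlier work. Discontinuous circle maps with overlaps and gaps were studied by Keener \cite{Keener}. Discontinuous maps and maps that depend on the order of events appear in neuron models in \cite{Lajoie,Byrne}. Periodic forcing of a homoclinic loop is a known source of strange attractors \cite{Wang}. Discretization acts as such a forcing, with an exponentially small effect in analytic systems \cite{Fiedler}. Here the hard bound and the reversal of the spike order make the effect algebraic in the step size, and we compute it.

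We first describe the model. We then treat any number of clusters, and afterwards two clusters near fusion. Finally we give an example and compare the results with the phenomenological model.

\section*{Materials and methods}

\subsection*{Model}

We consider $N$ identical neurons with states $X_i\in\mathbb R^d$,
\begin{equation}\label{net}
\dot X_i=f(X_i)+\frac1N\sum_{j\ne i}\kappa_{ij}\,\Gamma(X_i,X_j),
\end{equation}
where $f$ and $\Gamma$ are $C^\infty$. Neuron $i$ spikes when a smooth function $V(X_i)$ crosses zero upwards. Its \emph{age} $a_i$ is the time since its latest spike. At a spike of $i$, the weights $\kappa_{ij}$ and $\kappa_{ji}$ are updated for every $j\neq i$ by
\begin{equation}\label{rule}
\kappa\mapsto\min\{K,\max\{0,\kappa+\delta W(a_j)\}\},
\end{equation}
and then $a_i$ is set to zero. We call $W(a_j)$ an \emph{increment}. Simultaneous spikes, called \emph{ties}, are processed in the order of their indices. The function $W$ is real analytic on $[0,\infty)$, and $W(0)>0$.

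The HH network of \cite{Roehr} has this form, with $K=\kappa_{\max}$ and
\begin{equation}\label{W}
W(t)=2e^{-t/2}-1.6\,e^{-t/5}.
\end{equation}
Pairing with the latest spike is the scheme from which the averaged rule is derived there. Other schemes are reviewed in \cite{Morrison}.

A \emph{firing cycle} is an exponentially orbitally stable periodic solution $\gamma$ along which $V$ has two zeros per period, both simple. We place the spike at time $0$. Let $T$ be the period and $Z$ the gradient of the asymptotic phase, normalized by $Z\cdot\dot\gamma=1$. We define
\[
g(x)=\int_0^T Z(t+x)\cdot\Gamma(\gamma(t+x),\gamma(t))\,dt,\qquad H(x)=\frac{g(-x)-g(x)}2 .
\]
As in \cite{Roehr}, let $G$ be the even, $T$-periodic function with $G(x)=W(x)+W(T-x)$ on $[0,T]$. Theorems~\ref{t2} and~\ref{t3} use the following condition.
\begin{itemize}
\item[(W)] There is $x_*\in(0,T/2)$ such that $G>0$ on $(-x_*,x_*)$ and $G<0$ on $(x_*,T-x_*)$. Moreover, $\int_0^TG<0$.
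\end{itemize}

\subsection*{Lyapunov exponents}

The state of the network consists of the $X_i$, the weights and the ages. To linearize along a solution, we keep its order of spikes and its set of clipped updates fixed, let the spike times vary, and differentiate with respect to the initial state. Let $s_1(t)\ge s_2(t)\ge\dots$ be the singular values of this derivative. We write $\chi_k$ for any limit point of $t^{-1}\log s_k(t)$ as $t\to\infty$. The letters $c$ and $C$ denote positive constants independent of $\delta$.

\section*{Results}

\subsection*{Persistence and Lyapunov spectrum of multi-clusters}

Divide the neurons into $M\ge2$ groups of consecutive indices, with sizes $N_\mu=n_\mu N$. Let $\kappa^0_{ij}=K$ inside groups and $\kappa^0_{ij}=0$ between them. We call \eqref{net} with $\kappa\equiv\kappa^0$ the \emph{frozen system}, and we assume the following.
\begin{itemize}
\item[(A1)] In the frozen system, each group has a synchronous firing cycle $X_i=\gamma_\mu(t)$, exponentially orbitally stable in $\mathbb R^{dN_\mu}$. Its period satisfies $W(0)+W(T_\mu)>0$.
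\item[(A2)] For $\mu\ne\nu$, the ratio $T_\mu/T_\nu$ is irrational and $\int_0^{T_\mu}W+\int_0^{T_\nu}W<0$.
\end{itemize}
The product of these cycles is a torus $\mathcal T$. Let $\Theta_\mu$ be the asymptotic phase of group $\mu$, with values in $\mathbb R/T_\mu\mathbb Z$. On the cycle put $Z_\mu=\sum_{i\in\mu}\partial_{X_i}\Theta_\mu$ and
\[
P_{\mu\nu}(\varphi,\psi)=Z_\mu(\varphi)\cdot\Gamma(\gamma_\mu(\varphi),\gamma_\nu(\psi)).
\]

Now let two neurons fire exactly at the times $T_\mu\mathbb Z$ and $T_\nu\mathbb Z$, with the former processed first at time $0$. Let $u_{\mu\nu}(t)$ be the maximum, over $m\geq0$, of the sum of the last $m$ increments up to time $t$. Thus $u_{\nu\mu}$ is the same quantity with the tie resolved the other way. The proof below shows that the two differ only on a bounded interval. Define
\begin{equation}\label{L}
\ell_{\mu\nu}=\frac{n_\nu}{T_\mu T_\nu}\int_0^\infty(u_{\nu\mu}-u_{\mu\nu})(t)\,P_{\mu\nu}(t,t)\,dt,
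\qquad
(L\eta)_\mu=\sum_{\nu\ne\mu}\ell_{\mu\nu}(\eta_\mu-\eta_\nu).
\end{equation}
Let $\Lambda_1\ge\dots\ge\Lambda_M$ be the real parts of the eigenvalues of $L$. For a small fixed $\rho>0$, let $U_\delta$ be the open set of states with $\operatorname{dist}(X,\mathcal T)<\rho$, $|\kappa_{ij}-\kappa^0_{ij}|<\delta$ and $a_i<2\max_\mu T_\mu$.

\begin{theorem}\label{t1}
Assume {\rm(A1)} and {\rm(A2)}, and let $\varepsilon>0$. For all sufficiently small $\delta$, every solution starting in $U_\delta$ has the following properties.
\begin{itemize}
\item[(a)] The weights stay within $C\delta$ of $\kappa^0$, and $\operatorname{dist}(X(t),\mathcal T)\le C(\rho e^{-ct}+\delta)$. Group $\mu$ fires at the rate $1/T_\mu+O(\delta)$.
\item[(b)] $|\chi_k-\delta\Lambda_k|\le\varepsilon\delta$ for $k\le M$, and $\chi_k\le-c$ for $k>M$.
\end{itemize}
For each $t$ and almost every initial state in $U_\delta$, the linearization is the true derivative of the time-$t$ map.
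\end{theorem}

\begin{proof}
\emph{Step 1: the weights have finite memory.}
Suppose for the moment that $X$ and $\kappa$ stay within a small distance $\rho_1$ of $\mathcal T$ and $\kappa^0$. For exactly periodic spike trains, the age of $\nu$ at the spikes of $\mu$ is equidistributed in $[0,T_\nu)$, and conversely. The increments in a window of length $t$ therefore add up to
\[
\frac{t}{T_\mu T_\nu}\Big(\int_0^{T_\mu}W+\int_0^{T_\nu}W\Big)+o(t),
\]
uniformly in the phases. Fix a long window and then take $\rho_1$ small. By irrationality, the true spike order can differ from that of the nearby periodic trains at only one near-tie in the window. So the true sum differs by an amount that is bounded independently of the window. Concatenating windows, we see that over any time $t$ the increments of a synapse between groups add up to at most $C-ct$. Inside a group they add up to at least $ct-C$, by (A1).

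Put $u_{ij}=(\kappa_{ij}-\kappa^0_{ij})/\delta$. Between groups, \eqref{rule} is Lindley's recursion $u\mapsto\max\{0,u+W\}$ \cite{Lindley}. Thus $u_{ij}(t)$ is the largest of the sums of the last $m\ge0$ increments and of $u_{ij}(0)$ plus all increments. Hence $u_{ij}\le C$. There is also a constant $t_{\rm m}$ such that, for $t\ge t_{\rm m}$, only increments from the last $t_{\rm m}$ time units matter. Likewise $|u_{ij}|\le C$ inside a group. There, for $t\ge t_{\rm m}$, the value $u_{ij}$ is zero except between the spikes of $i$ and $j$ in one volley.

So $X$ solves the frozen system up to a term $O(\delta)$. Exponential stability gives (a), and justifies the initial supposition when $\rho$ and $\delta$ are small. The phases $\vartheta_\mu=\Theta_\mu(X)$ satisfy $\dot\vartheta_\mu=1+O(\delta)$.

\emph{Step 2: reduction to the phases.}
Let $\xi$ be the variation of $X$, and let $F_\mu$ be the frozen vector field of group $\mu$. Write
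\[
\xi=\sum_\mu\eta_\mu F_\mu(X)+\zeta,\qquad \eta_\mu=D\Theta_\mu\,\xi .
\]
The frozen linearization keeps $\eta$ constant and contracts $\zeta$ exponentially. Let $w$ collect $\zeta$ and the variations of the $u_{ij}$ and of the ages. All other terms in the equation for $\xi$, including its jumps at spikes, are $O(\delta)(|\eta|+|w|)$. The variation of a spike time in group $\mu$ is
\begin{equation}\label{dt}
-\eta_\mu+O(|\zeta|)+O(\delta|\eta|).
\end{equation}
By Step 1, the variations of the $u_{ij}$ and of the ages are bounded by those of recent spike times. Hence, over a sufficiently long fixed time $\tau$,
\[
|\eta(t+\tau)-\eta(t)|\le C\delta(|\eta(t)|+|w(t)|),\qquad |w(t+\tau)|\le C|\eta(t)|+\tfrac14|w(t)| .
\]
The cone $|w|\le4C|\eta|$ is invariant for small $\delta$. Outside it, $|w|$ is at least halved in each step.

On the subspace $w(0)=0$, the map $\eta(0)\mapsto\eta(t)$ is therefore invertible, with singular values between $e^{-C\delta(t+1)}$ and $e^{C\delta(t+1)}$. The initial variations with $\eta(n\tau)=0$ form a complement to this subspace. Their nonzero iterates stay outside the cone for $n$ steps. So this complement is uniformly transversal, and it is contracted by $O(2^{-n})$. It follows that $\chi_k\le-c$ for $k>M$, and that $s_1,\dots,s_M$ are comparable to the singular values of $\eta(0)\mapsto\eta(t)$.

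From now on let $w(0)=0$. Then $\eta$ changes by $O(\delta|\eta|)$ on bounded time intervals, and $\zeta=O(\delta|\eta|)$.

\emph{Step 3: the mean derivative is determined by the jump.}
We have the exact identity
\begin{equation}\label{phase}
\vartheta_\mu(t+\tau)-\vartheta_\mu(t)=\tau+\frac\delta N\sum_{i\in\mu}\sum_{j\ne i}\int_t^{t+\tau}u_{ij}\,\partial_{X_i}\Theta_\mu\cdot\Gamma(X_i,X_j)\,ds .
\end{equation}
Let $u(s;\varphi,\psi)$ be the maximal sum of recent increments for periodic trains of $\mu$ and $\nu$ that have the phases $(\varphi,\psi)$ at $s=0$. Put
\[
Q_{\mu\nu}(\varphi,\psi)=\int_0^\tau u(s;\varphi,\psi)\,P_{\mu\nu}(\varphi+s,\psi+s)\,ds .
\]
This function is smooth, with bounded derivatives, off a finite union $\Sigma$ of segments in the two-dimensional torus. On these segments a spike falls on $s=0$ or $s=\tau$, a tie occurs, or two competing sums agree without agreeing identically. There are finitely many segments of the last kind because the sums are piecewise analytic functions of $\varphi-\psi$.

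Let $t$ be so large that $X$ is $O(\delta)$-close to $\mathcal T$. Suppose that every pair $(\vartheta_\mu,\vartheta_\nu)(t)$ has distance at least $r>0$ from its set $\Sigma$. For small $\delta$, spikes of different groups then occur in the same order as in the periodic trains. The spike times agree up to $O(\delta)$, and by \eqref{dt} their variations agree up to $O(\delta|\eta|)$. Differentiating \eqref{phase} gives
\begin{equation}\label{step}
\eta_\mu(t+\tau)-\eta_\mu(t)=\delta\sum_{\nu\neq\mu}n_\nu\big(\partial_\varphi Q_{\mu\nu}\,\eta_\mu+\partial_\psi Q_{\mu\nu}\,\eta_\nu\big)+O(\delta^2|\eta|).
\end{equation}
Synapses inside a group enter only the remainder. Indeed, their $u_{ij}$ is supported on intervals of length $O(\delta)$, and the variations of the two endpoints differ by $O(\delta|\eta|)$.

The function $Q_{\mu\nu}$ is Lipschitz across $\Sigma$, except on the orbit of the tie. At a point $(s,s)$ of that orbit, its jump from $\varphi<\psi$ to $\varphi>\psi$ is
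\[
\int_s^{s+\tau}(u_{\mu\nu}-u_{\nu\mu})(t)\,P_{\mu\nu}(t,t)\,dt .
\]
A distributional derivative on a torus has integral zero. Thus the integral of the pointwise derivative $\partial_\varphi Q_{\mu\nu}$ equals minus the integral of this jump over $s\in\mathbb R$. By \eqref{L}, the mean of $n_\nu\partial_\varphi Q_{\mu\nu}$ is $\tau\ell_{\mu\nu}$. In the same way, the mean of $n_\nu\partial_\psi Q_{\mu\nu}$ is $-\tau\ell_{\mu\nu}$.

\emph{Step 4: averaging.}
By (A2), we can choose $\tau$ so that translation by $(\tau,\tau)$ is uniquely ergodic on each of the two-dimensional tori. The functions $DQ_{\mu\nu}$ are Riemann integrable. Given $\varepsilon'>0$, choose $r$ small and then $m$ large. Every $m$-step average of $DQ_{\mu\nu}$ is then within $\varepsilon'$ of its mean, and at most $\varepsilon'm$ of the steps come within $2r$ of $\Sigma$. During $m$ steps, the true phases deviate from the translation by $O(m\delta)$. We use the bound of Step 2 at the exceptional steps and \eqref{step} at the others, and obtain
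\[
\eta(t+m\tau)=\big(\mathrm{Id}+\delta m\tau(L+E_t)\big)\eta(t),\qquad \|E_t\|\le C\varepsilon'+O(m\delta).
\]
This product is the solution of $\dot\eta=\delta(L+\tilde E(t))\eta$ for a piecewise constant $\tilde E$ of the same size. By the roughness of exponential dichotomies \cite{Coppel}, the growth rates of its singular values, divided by $\delta$, tend to $\Lambda_1,\dots,\Lambda_M$ as $\sup\|\tilde E\|\to0$. This proves (b).

\emph{Step 5: the true derivative.}
For a fixed sequence of events, a tie is a zero of a smooth difference of spike times. For neurons in different groups its differential is nonzero, by \eqref{dt} and the invertibility of $\eta(0)\mapsto\eta(t)$. For neurons in one group and times up to $t_{\rm m}$, it is nonzero because the frozen flow is a diffeomorphism and $\delta$ is small. Such ties therefore occur only for a null set of initial states, and so do spikes exactly at the initial or final time. Later ties inside a group cause no jump, since both orders leave the weight at $K$. Off this null set, the time-$t$ map is locally a continuous selection of finitely many smooth maps. Almost everywhere, its derivative is that of the selected map.
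\end{proof}

\subsection*{Hyperchaos of hierarchical clusters}

Assume now that an isolated neuron has a firing cycle, and form $g$, $H$ and $G$ from it. Under (W) there is a unique $x_r\in(x_*,T-x_*)$ with $\int_{-x_*}^{x_r}G=0$. It is the lead at which the weight gained in an encounter has been lost again. Put
\[
S=\int_0^{x_r}H,\qquad A=\frac{\operatorname{sgn}g(0)}2\int_{-x_r}^{x_r}g .
\]
Both numbers are positive if $g$ is strictly decreasing and has no zero on $[-x_r,x_r]$. When $g(0)\neq0$ and $g'(0)<0$, this holds whenever $x_r$ is small enough.

\begin{theorem}\label{t2}
Assume {\rm(W)}, $g(0)\ne0$ and $g'(0)<0$, and fix sizes $N_1>\dots>N_M$. Then {\rm(A1)} and {\rm(A2)} hold for all small $K$ outside a countable set. As $K\to0$ through such values, the eigenvalues of $L$ tend to $0$ and
\begin{equation}\label{spec}
\frac{W'(T)}{T^2}\Big[S+A\big(2(n_1+\dots+n_k)-1\big)\Big],\qquad k=1,\dots,M-1 .
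\end{equation}
In particular, let $W'(T)>0$, $S>0$ and $A\ge0$. For every such sufficiently small $K$ and all $\delta<\delta_0(K)$, each solution starting in $U_\delta$ has a positive Lyapunov exponent. If $n_1\ge1/2$, it has at least $M-1$ positive exponents.
\end{theorem}

\begin{proof}
First-order phase reduction \cite{HI} shows that group $\mu$ has a synchronous cycle whose period is smooth in $K$, with
\[
T_\mu=T-K(n_\mu-1/N)\,g(0)+O(K^2).
\]
Its nontrivial multipliers near $1$ equal $1+Kn_\mu g'(0)+O(K^2)$. Together with $G(0)>0$, this gives (A1). Each ratio $T_\mu/T_\nu$ is strictly monotone for small $K$, and $2\int_0^TW=\int_0^TG<0$. This gives (A2) outside a countable set.

Let $\mu$ be the faster of two groups, and put $\epsilon=T_\nu-T_\mu>0$. In the $m$th cycle after the tie, its lead is $x=m\epsilon$. With a bounded number of exceptions per beat, the two increments of a cycle add up to $G(x)+o(1)$. By (W), for $0\le x\le x_r$, the maximum of $\int_{x'}^xG$ over $x'\le x$ is attained at $x'=-x_*$. Hence $\epsilon u_{\mu\nu}$ and $\epsilon u_{\nu\mu}$ both tend uniformly to $\int_{-x_*}^xG$ there.

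It follows that neither weight is clipped between the tie and the lead $x_r-o(1)$. During this time
\[
u_{\mu\nu}-u_{\nu\mu}=W(T_\nu)-W(T_\mu)=\epsilon\,(W'(T)+o(1)).
\]
Clipping cannot increase the modulus of this difference. The larger weight reaches zero before the lead $x_r+o(1)$, and from then on the two coincide. The integrals of $P_{\mu\nu}(t,t)$ and $P_{\nu\mu}(t,t)$ over the $m$th cycle are $g(x)+o(1)$ and $g(-x)+o(1)$. Summing over cycles, we get
\[
\ell_{\mu\nu}\to-n_\nu\frac{W'(T)}{T^2}\int_0^{x_r}g(x)\,dx,\qquad
\ell_{\nu\mu}\to n_\mu\frac{W'(T)}{T^2}\int_0^{x_r}g(-x)\,dx .
\]

The larger group is the faster one exactly when $g(0)>0$. Thus, for any pair and up to the factor $W'(T)/T^2$, the limit of $\ell_{\mu\nu}$ is $n_\nu(S-A)$ if $\mu<\nu$ and $n_\nu(S+A)$ if $\mu>\nu$. Let $e_k$ be the indicator vector of $\{1,\dots,k\}$, and let $m_k=n_1+\dots+n_k$. Up to the same factor, the limiting matrix sends $e_M$ to zero and sends $e_k$ to
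\[
\big[(S-A)(1-m_k)+(S+A)m_k\big]e_k-(S+A)m_k\,e_M .
\]
It is triangular in this basis, which proves \eqref{spec}. Finally, $m_{M-1}>1/2$ always holds, and $m_k\ge1/2$ for all $k$ if $n_1\ge1/2$. Theorem~\ref{t1} completes the proof.
\end{proof}

\subsection*{Two clusters close to fusion}

We now take two groups of nearly equal size. The bound $K$ is fixed and need not be small. In this section, $\gamma$, $T$, $g$, $H$ and $G$ refer to the equation of a synchronous half of the network,
\begin{equation}\label{half}
\dot X=f(X)+\tfrac K2\,\Gamma(X,X).
\end{equation}
We make three assumptions.
\begin{itemize}
\item[(B1)] Equation \eqref{half} has a firing cycle with $g(0)\ne0$, and the transversal equation $\dot\xi=[Df(\gamma)+\frac K2D_1\Gamma(\gamma,\gamma)]\xi$ is exponentially stable.
\item[(B2)] Condition (W) holds. For some $t_0<T/2$, we have $W>0$ on $[0,t_0)$ and $W<0$ on $(t_0,T]$. Moreover, $2e|W'(T)|<|G'(x_*)|$ and $|W'(T)|<-G'(0+)$.
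\item[(B3)] $H'\ge0$ on $[0,x_*]$. Also $H>0$ on $(0,x_1)$ for some $x_1\le T/2$ with $\int_{x_*}^{x_1}|G|>4\int_0^{x_*}G$.
\end{itemize}
Group 1 will be the faster one. Let $\Delta_n$ be the time between its $n$th and $(n+1)$st overtaking of group 2. This is the duration of one beat of the mean field. We write $\{\cdot\}$ for the fractional part.

\begin{theorem}\label{t3}
Assume {\rm(B1)--(B3)}. There are constants $\lambda,b_1,b_2,\tau_0>0$ and $s_0,C_0\in\mathbb R$, and a closed interval $J$ with $1/2$ in its interior, for which the following holds. Put $s=\{s_0+\tau_0/\sqrt\delta\}$ and
\begin{equation}\label{D}
D_s(\theta)=\frac{b_1}2\big(\{\theta\}-\tfrac12\big)^2-\frac{b_2}2\big(\{\theta-s\}-\tfrac12\big)^2+W'(T)\big(\{\theta-s\}-\tfrac12\big).
\end{equation}
Fix $\beta>-\inf_{s\in J,\,\theta}D_s(\theta)$. For every small $\delta$ with $s\in J$ and every $N\ge N_0(\delta)$, there is a split $N=N_1+N_2$, with $|n_1-n_2|$ of order $\sqrt\delta$, that has the properties below. They concern solutions that start with $\kappa=\kappa^0$, with both groups on their synchronous cycles, and with a lead close to $T/2$.
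\begin{itemize}
\item[(a)] The groups never fuse. The weights between them stay $O(\sqrt\delta)$, and there are infinitely many beats.
\item[(b)] In each beat, a variation of the lead grows by a factor of at least $c/\sqrt\delta$. Variations that split a group, taken modulo those that do not, shrink by a factor $e^{-c/\sqrt\delta}$.
\item[(c)] Let $R_n=\lambda\sqrt\delta\,\Delta_n/T-\log(1/\delta)-C_0$. Let $R_1^*,R_2^*,\dots$ be independent copies of $-\log(\beta+D_s(\theta))$, with $\theta$ uniform on $[0,1)$. Fix a bounded continuous function $\Phi$ on $\mathbb R^l$ and $\varepsilon>0$. If $\delta$ is small enough, then for almost every initial lead
\[
\limsup_{n\to\infty}\Big|\frac1n\sum_{k=1}^n\Phi(R_{k+1},\dots,R_{k+l})-\mathbb E\,\Phi(R_1^*,\dots,R_l^*)\Big|\le\varepsilon .
\]
\end{itemize}
\end{theorem}

The condition $s\in J$ holds for a fraction $|J|$ of all large values of $1/\sqrt\delta$. The fluctuations of $\Delta_n$ amount to order $\delta^{-1/2}$ spikes, which is also the order of the time that the groups spend apart. The proof takes up the rest of this section.

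\subsubsection*{The planar limit}

The leading-order dynamics will be
\begin{equation}\label{planar}
\dot x=\omega-\sigma H(x),\qquad\dot\sigma=G(x),
\end{equation}
a version of the phenomenological model of \cite{Roehr}. Denote this vector field by $v$, and its smooth continuations from $\pm x\geq0$ by $v_\pm$. It has a saddle at $(x_*,\omega u_*)$, where $u_*=1/H(x_*)$. While $\dot x>0$, the variable $u=\sigma/\omega$ satisfies
\begin{equation}\label{orbit}
\omega^2(1-uH(x))\,du=G(x)\,dx .
\end{equation}
On the nullcline $\dot x=0$ we have $\ddot x=-GH$. Therefore $\dot x>0$ along the stable branch that arrives from the left, and along the unstable branch that leaves to the right as long as $x<x_1$.

Let $u_-$ and $u_+$ be the values of $u$ at $x=0$ on the orbit of $(-x_*,0)$ and on this stable branch. We have $H\le1/u_*$ on $[-x_*,x_*]$. Hence \eqref{orbit} shows that $u_-\to0$ and $u_+\to u_*$ as $\omega\to\infty$. As $\omega\to0$, we have $u_-\to\infty$, while $u_+\le u_*$. So for some $\omega_c>0$ the orbit of $(-x_*,0)$ is a \emph{connection} to the saddle.

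After a change of time, the field in the coordinates $(x,u)$ is $(1-uH,\omega^{-2}G)$. Its determinant with its $\omega$-derivative is negative along the connection. By Melnikov's formula, $u_+-u_-$ has a nonzero derivative at $\omega_c$.

Integrating \eqref{orbit} along the connection gives $\omega_c^2u_*/2\le2\int_0^{x_*}G$. On the unstable branch, $\omega_c^2\,du/dx\le G$ while $u\ge0$. By (B3), this branch reaches $\sigma=0$ at some $x_2<x_1$.

Let $\lambda$ be the unstable eigenvalue of the saddle at $\omega_c$. Put
\[
E=\exp\Big(-\int\sigma H'(x)\,dt\Big),\qquad b_1=E\,|G'(x_*)|,\qquad b_2=-2G'(0+),
\]
where the integral runs along the connection from $x=-x_*$ to $x=0$. On this arc $\dot x\ge\omega_c$ and $\sigma\le\omega_cu_*$, so $E\ge1/e$. By (B2), both $b_1$ and $b_2$ exceed $2|W'(T)|$.

On $(0,\frac12)$, the derivative $D'_{1/2}$ runs linearly from $W'(T)-b_1/2$ to $W'(T)-b_2/2$. On $(\frac12,1)$, it runs from $W'(T)+b_2/2$ to $W'(T)+b_1/2$. We can therefore choose $J\subset(0,1)$ so that
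\begin{equation}\label{nocrit}
|D_s'(\theta)|\ge c\qquad\text{for } s\in J \text{ and } \theta\not\equiv0,s \pmod 1 .
\end{equation}

\subsubsection*{Derivation of the cycle map}

States in which both groups are synchronous form an invariant set. On it, the weights inside the groups equal $K$, and those between them have a common value $\kappa$. Put
\[
\delta=h^2,\qquad\kappa=h\sigma,\qquad T_2-T_1=h\omega,\qquad 1/N=h^2\iota ,
\]
with $|\omega-\omega_c|\le Ch$ and $0\le\iota\le1$. The derivative of the period with respect to the self-coupling is $-g(0)\neq0$. Hence $n_1-n_2=h\omega/(Kg(0))+O(h^2)$ is a smooth function of $(h,\omega,\iota)$. For now we treat these as continuous parameters.

We sample the solution when $\vartheta_2=T_2/2$, and put $x=\vartheta_1-T_1/2$ and $z=(x,\sigma)$. Let $hy$ collect Floquet coordinates on the isochrons of the two cycles and the differences between ages and phases. For $x$ in a compact subset of $(-T/2,T/2)$, each group fires once per cycle. The first increment is $W(T-|x|+O(h))<0$, and the second is $W(|x|+O(h))$. Three kinds of cycle occur.

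\emph{Free cycles.} If $\sigma=0$ and both increments are negative, the groups are uncoupled. Then $x$ advances by exactly $h\omega$, and $y$ decays exponentially. This also covers the passage through antiphase.

\emph{Clipped cycles.} If the first update is clipped, the new value of $\sigma$ is $h$ times the positive part of the second increment. During a run of such cycles $\sigma=O(h)$. If $\partial$ denotes a variation and a prime denotes the next cycle, then
\begin{equation}\label{clipped}
\begin{aligned}
\partial x'&=\partial x+O(h)|\partial\sigma|+O(h^2)(|\partial x|+|\partial y|),\\
\partial\sigma'&=O(h)|\partial x|+O(h^2)(|\partial\sigma|+|\partial y|),\\
\partial y'&=B\,\partial y+O(|\partial\sigma|)+O(h)(|\partial x|+|\partial y|).
\end{aligned}
\end{equation}
Here $B$ is a constant matrix with spectral radius below $1$, by (B1).

\emph{Unclipped cycles.} These are given by a map $F_+$ if group 1 fires first, and by $F_-$ otherwise. With the order held fixed, each map extends smoothly across the tie and to $h=0$. It has the form
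\[
z'=z+hv_\pm(z)+O(h^2),\qquad y'=Y(z)+B(y-Y(z))+O(h),
\]
with smooth remainders and $Y(x,0)=0$.

We approximate $F_\pm$ by flows, as in averaging theory \cite{Neishtadt}. For every $j\geq2$ there are smooth maps $\pi_\pm(z,y)=z+O(h^2)$ and smooth planar fields $v^h_\pm=v_\pm+O(h)$ such that
\begin{equation}\label{nf}
\pi_\pm\circ F_\pm=\exp(hv_\pm^h)\circ\pi_\pm+O(h^j)\quad\text{in }C^1 .
\end{equation}
For $j=2$, take $\pi_\pm=z$. If the error is $h^j\mathcal R(z,y)+O(h^{j+1})$, add $h^{j-1}\mathcal R(z,Y(z))$ to the field and add
\[
h^j\sum_{k\ge0}\big[\mathcal R\big(z,Y(z)+B^k(y-Y(z))\big)-\mathcal R(z,Y(z))\big]
\]
to $\pi_\pm$. The sum telescopes under $F_\pm$ and cancels the leading error.

We use \eqref{nf} for at most $Ch^{-1}\log(1/h)$ cycles. Over this time, variations of the solution and the first two derivatives of the flows are bounded by $h^{-C}$, with an exponent independent of $j$. We fix $j$ so large that the projected orbit and its variation follow the flow up to $O(h^4)$.

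\subsubsection*{Distance from the separatrix}

Fix $x_0\in(-T/2,-t_0)$. We let a beat begin when $x=x_0+h\omega\theta$ with $\theta\in[0,1)$. A \emph{standard curve} is a graph $\sigma=0$, $y=y(\theta)$ for which $|y|$ and its Lipschitz constant are at most $h^4$. We first follow the curve $y=0$, extended to $\theta\in[0,2]$. On it, the orbit of $\theta+1$ is the orbit of $\theta$ advanced by one cycle. From now on $\partial=d/d\theta$.

Let the stable branch of the saddle of $v^h_+$ meet $x=0$ at $\sigma=\sigma^h$. Let $I_\pm$ be the first integrals of $v^h_\pm$ near the connection with $I_\pm(0,\sigma)=\sigma^h-\sigma$. At $h=0$ they satisfy $(\omega-\sigma H)I_x+GI_\sigma=0$. Differentiating this identity and using Liouville's formula, we find at $h=0$ and $\omega=\omega_c$ that
\begin{align}
&(I_-)_x=0,\quad(I_-)_\sigma=-E,\quad(I_-)_{xx}=b_1/\omega&&\text{at }(-x_*,0),\label{I1}\\
&\nabla(I_+-I_-)=0,\quad(I_+-I_-)_{xx}=-b_2/\omega&&\text{on }x=0.\label{I2}
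\end{align}
Let $d(\theta)$ be the value of $I_+\circ\pi_+$ at the first point to which $F_+$ is applied. Its dependence on $\theta$ is created at two moments.

\emph{The weight leaves its bound.} The beat starts with free and clipped cycles. By \eqref{clipped}, when the orbit arrives near $x=-x_*$ we have $y=O(h)$ and
\[
\partial x=h\omega+O(h^2),\qquad\partial\sigma=-h^2\omega\,(W'(x_*)+o(1)),\qquad\partial y=O(h^2).
\]
Clipping ends when the second increment of one cycle and the first increment of the next have a positive sum. This sum is $G(x)+O(h)$. Near $-x_*$ it increases by $h\omega(|G'(x_*)|+o(1))$ per cycle and per unit of $\theta$. So clipping ends at a well-defined cycle and does not resume along the connection.

We shift $x_0$ by at most $h\omega$ so that, for $\theta=0$, the sum vanishes exactly in some cycle. Let $P(\theta)$ be the state at the start of that cycle. For $0<\theta<1$, it is the first point to which $F_-$ is applied, and $P(1)=F_-(P(0))$. By \eqref{nf}, the function $d_1=I_-\circ\pi_-\circ P$ satisfies $d_1(1)-d_1(0)=O(h^4)$. Taylor's formula and \eqref{I1} give $\partial d_1=h^2\omega(b_1\theta+\mathrm{const}+o(1))$, where the constant does not depend on $\theta$. The endpoint relation determines it:
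\begin{equation}\label{d1}
\partial d_1=h^2\omega\big(b_1(\theta-\tfrac12)+o(1)\big),\qquad0<\theta<1 .
\end{equation}

\emph{The spike order is reversed.} Up to $x=0$ we have $\partial z=hv+O(h^2)$, $\partial y=O(h)$ and $y=Y(z)+O(h)$. The spike time of group 2 minus that of group 1 equals $x$ plus $h$ times a smooth function. Near $x=0$ it increases by $h\omega(1+o(1))$ per cycle and per unit of $\theta$. Hence a tie occurs for exactly one value $\theta=s'$ modulo $1$.

Let $\tilde P(\alpha)$ be the state of the orbit $\theta=s'+\alpha$ at the start of the cycle in which the orbit $s'$ has its tie. For $0<\alpha<1$, it is the first point to which $F_+$ is applied, and $\tilde P(1-)=F_-(\tilde P(0))$. Put
\[
d_2=(I_+\circ\pi_+-I_-\circ\pi_-)\circ\tilde P .
\]
By \eqref{I2}, we have $d_2=O(h^2)$ and $\partial d_2=h^2\omega(-b_2\alpha+\mathrm{const}+o(1))$. By \eqref{nf},
\[
d_2(1-)-d_2(0)=I_+\big(\pi_+F_-\tilde P(0)\big)-I_+\big(\pi_+F_+\tilde P(0)\big)+O(h^4).
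\]
At the tie, the age of group 2 exceeds that of group 1 by $h\omega(1+o(1))$. So the $\sigma$-component of $F_+\tilde P(0)-F_-\tilde P(0)$ is $h^2\omega(W'(T)+o(1))$. Its $x$- and $y$-components are $O(h^3)$ and $O(h^2)$. Since $(I_+)_\sigma=-1$ on $x=0$, we obtain $d_2(1-)-d_2(0)=h^2\omega(W'(T)+o(1))$. Therefore
\begin{equation}\label{d2}
\partial d_2=h^2\omega\big(-b_2(\alpha-\tfrac12)+W'(T)+o(1)\big).
\end{equation}

\emph{Choice of the sizes.} We have $d(\theta)=d_1(\theta)+d_2(\{\theta-s'\})+O(h^4)$. The condition defining $P(0)$ gives $\pi_-P(0)=(-x_*,0)+h\cdot\mathrm{const}+o(h)$. The tie condition gives $x=h\cdot\mathrm{const}+o(h)$. Here the constants do not depend on the parameters. Since $I_-$ and the flow depend smoothly on the parameters, there are constants $k_1,\dots,k_4$ with
\[
d(0)=k_1(\omega-\omega_c)+k_2h+o(h),\qquad
s'\equiv\frac{\tau_0+k_3(\omega-\omega_c)}h+k_4+o(1)\pmod1 .
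\]
Here $\tau_0$ is the time along the connection from $x=-x_*$ to $x=0$. The transversality established above gives $k_1\ne0$.

Put $s_0=k_4-k_2k_3/k_1$, and suppose that $s\in J$. For $\omega$ within a small multiple of $h$ of $\omega_c-k_2h/k_1$, the value $s'$ stays away from the integers. So $d(0)$ is continuous in $(\omega,\iota)$ there. By the intermediate value theorem, for $\iota=0$ we can solve $d(0)=h^2\omega(\beta+D_s(0))$, and then $s'=s+o(1)$. For fixed $h$, the admissible values of $\omega$ have spacing $O(1/N)$, and $\iota\to0$ as $N\to\infty$. Every large $N$ thus has a split for which this equation holds up to $h^3$. We fix such a split. By \eqref{d1} and \eqref{d2},
\begin{equation}\label{dist}
d=h^2\omega\big(\beta+D_s(\theta)+o(1)\big),\qquad\partial d=h^2\omega\big(D_s'(\theta)+o(1)\big).
\end{equation}

The same computations apply to every standard curve, since it is $h^4$-close to the curve $y=0$ in the Lipschitz norm. The two switching points lie within $o(1)$ of $0$ and $s$ modulo $1$. In these two small neighbourhoods, \eqref{dist} and its consequences are understood with one of the one-sided limits of $D_s$ and $D_s'$.

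\subsubsection*{Properties of the beat map}

By \eqref{dist}, $d$ is positive and of order $h^2$. The orbit therefore passes below the saddle and follows its right unstable branch.

We need the usual estimates for this passage. Straighten the invariant manifolds of the saddle of $v_+^h$, so that $\dot p=p\,\lambda_u(p,q)$ and $\dot q=-q\,\lambda_s(p,q)$ in a small square $0\le p,q\le\rho$. Here $\lambda_u,\lambda_s>0$ and $\lambda_u(0,0)=\lambda+O(h)$. The orbit enters at $(p_0,\rho)$, where $p_0$ is a smooth function of $d$ with a simple zero at $d=0$. Use $\varrho=\log(p/p_0)$ as the independent variable. Then $q\le\rho e^{-c\varrho}$, and the transit time is
\[
t(p_0)=\int_0^{\log(\rho/p_0)}\frac{d\varrho}{\lambda_u(p_0e^\varrho,q)}=-\frac{\log p_0}\lambda+\mathrm{const}+o(1).
\]
The derivative of $q$ with respect to $\log p_0$ solves a damped linear equation with forcing $O(pq)$. Since $\int pq\,d\varrho\to0$, this derivative tends to zero uniformly and in $L^1$. Consequently,
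\[
\frac{dt}{d\log p_0}=-\frac1{\lambda_u(\rho,0)}+\int_0^\rho\frac{\partial}{\partial p}\frac1{\lambda_u(p,0)}\,dp+o(1)=-\frac1\lambda+o(1),
\]
and the derivative of the exit point with respect to $\log p_0$ is $o(1)$.

The arrival time at the square has $\theta$-derivative $O(h)$. By \eqref{nocrit} and \eqref{dist}, $|\partial d/d|$ is bounded above and below. At a fixed cycle after the exit we therefore have
\[
\partial z=\frac{\partial d}{\lambda d}\,(v(z)+o(1)).
\]
This relation persists until the first clipping, which happens at $x=x_2+o(1)$. There the first component of $v$ equals $\omega+o(1)$. Since $G<0$ from there on, only clipped and free cycles follow until the next beat begins. By \eqref{clipped}, they change $\partial x$ by a factor $1+O(h)$. At least the last $c/h$ of them are free, and they make $y$ and $\partial y$ exponentially small.

Thus a standard curve returns as a union of pieces of standard curves. The map $\theta_n\mapsto\theta_{n+1}$ is locally Lipschitz modulo $1$ away from the tie, and
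\begin{equation}\label{beat}
\frac{d\theta_{n+1}}{d\theta_n}=\frac{1+o(1)}{h\lambda}\cdot\frac{D_s'(\theta_n)}{\beta+D_s(\theta_n)},\qquad
R_n=-\log(\beta+D_s(\theta_n))+o(1).
\end{equation}
The second formula, which defines $C_0$, follows from the transit time. Indeed, a cycle lasts $T+O(h)$, and the rest of the beat takes $(\mathrm{const}+o(1))/h$ cycles. The initial states of the theorem reach the curve $y=0$ through free cycles. This proves (a) and the first part of (b).

For the second part, linearize the full network along such a solution. Use maximum norms over the neurons, and divide the variations of the weights by $h$. In the frozen linearization, the group means and the deviations from them decouple. By (B1), there is an adapted norm in which the means do not grow and the deviations decay exponentially. It is equivalent to the maximum norm uniformly in $N$. All other terms are $O(h)$ per cycle. This includes the jumps at spikes, since each neuron receives $O(N)$ jumps of relative size $O(\delta/N)$. The growth during a beat is therefore at most $h^{-C}$.

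During the final free cycles, the weights between the groups and their variations vanish. The two jumps caused by a synapse inside a group cancel up to $O(\delta/N)$ times the deviations. So the deviations shrink by $e^{-c/h}$, which outweighs $h^{-C}$. Variations that keep both groups synchronous form an invariant subspace, and (b) follows.

\subsubsection*{Statistics of the beats}

Divide $[0,1)$ into $r$ equal intervals. Call an interval exceptional if it lies within $1/r$ of $0$, $s$ or $1$. The number of exceptional intervals is bounded. For an interval $\mathcal I$, let $\overline e$ and $\underline e$ be the supremum and infimum of $|d\theta_{n+1}/d\theta_n|$ over $\mathcal I$ and over all standard curves.

The image of a standard curve over $\mathcal I$ meets any given interval in at most $\overline e/r+C$ pieces. Each piece extends to a standard curve, and its inverse branch contracts lengths by at least the factor $\underline e$. Put $\varpi(\mathcal I)=(\overline e+Cr)/\underline e$. Induction on $n$ shows that, on every standard curve,
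\begin{equation}\label{itin}
\operatorname{Leb}\{\theta_1:\ \theta_k\in\mathcal I_k\text{ for }k=1,\dots,n\}\le\prod_{k=1}^n\frac{\varpi(\mathcal I_k)}r .
\end{equation}
Let $h\to0$ with $r$ fixed. By \eqref{beat}, $\varpi\le C$ on exceptional intervals, and $\varpi=1+O(1/r)+o(1)$ on the others. The mean $\bar\varpi$ of these weights is $1+O(1/r)+o(1)$. The right side of \eqref{itin} is $\bar\varpi^{\,n}$ times a product probability measure. Its marginal is within $O(1/r)+o(1)$ of the uniform distribution in total variation.

Let $\Phi^+(\mathcal I_1,\dots,\mathcal I_l)$ be the supremum of $\Phi$ over the values of $R_1,\dots,R_l$ that \eqref{beat} allows on these intervals. For large $r$ and small $h$, its mean under the product measure is within $\varepsilon/2$ of $\mathbb E\,\Phi(R^*_1,\dots,R^*_l)$. Changing one interval changes a sum of $n$ consecutive values of $\Phi^+$ by at most $2l\sup|\Phi|$. By the bounded differences inequality \cite{McDiarmid}, this sum exceeds its mean by $n\varepsilon/2$ with product probability at most $e^{-c_1n}$. The constant $c_1>0$ depends only on $\varepsilon$, $l$ and $\sup|\Phi|$.

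Choose $r$ large and then $h$ small, so that $\bar\varpi\le e^{c_1/2}$. By \eqref{itin}, the Lebesgue measures of these events are summable. The Borel--Cantelli lemma gives the upper bound in (c), and replacing $\Phi$ by $-\Phi$ gives the lower bound. This completes the proof of Theorem~\ref{t3}. \qed

\subsection*{An example and comparison with the phenomenological model}

Take the plasticity function \eqref{W} and $T=15$, which is approximately the period in \cite{Roehr}. The only zero of $W$ is $t_0=\frac{10}3\log\frac54<0.75$. Direct evaluation gives
\[
G(0)>0.3,\qquad 0.015<W'(T)<0.016,\qquad\int_0^{T/2}G=\int_0^TW<-3.5 .
\]
Moreover, $G'<-0.4$ on $(0,t_0]$, and $G<0$ on $[t_0,T/2]$. Hence $x_*<t_0$ and $\int_0^{x_*}G<0.3$. This proves (W), (B2), the integral inequality in (B3) with $x_1=T/2$, and $x_r<T/2$.

For the units, take Stuart--Landau oscillators $X\in\mathbb C$ with
\[
f(X)=(1+i\Omega-|X|^2)X,\qquad\Gamma(X,X')=e^{-i\alpha}X',\qquad V=\operatorname{Im}X,
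\]
where $0<\alpha<\pi/2$. With self-coupling $k\ge0$, the cycle has $|X|^2=1+k\cos\alpha$, frequency $\Omega-k\sin\alpha$ and radial isochrons. Choose $\Omega$ so that $T=15$, using $k=0$ for Theorem~\ref{t2} and $k=K/2$ for Theorem~\ref{t3}. Then
\[
g(x)=-\frac{T^2}{2\pi}\sin\Big(\frac{2\pi x}T+\alpha\Big),\qquad H(x)=\frac{T^2}{2\pi}\cos\alpha\,\sin\frac{2\pi x}T .
\]
So $g(0)\neq0$, $g'(0)<0$, $S>0$ and $A>0$, and (B3) holds. The transversal equation gives $\frac{d}{dt}|\xi|\le-k\cos\alpha\,|\xi|$, so (B1) holds too. All three theorems apply to this example.

The phenomenological model sees $W$ only through $G$. Replacing \eqref{W} by $W(t)-0.02\,(t-T/2)$ leaves $G$ unchanged and preserves the hypotheses of \eqref{spec}. But it reverses the sign of $W'(T)$, and hence of every exponent in \eqref{spec}. A model that depends on the plasticity only through $G$ therefore cannot decide whether these clusters are chaotic.

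\section*{Conclusion}

Under (A1) and (A2), slow nearest-spike STDP maintains any number of frequency clusters. Their leading Lyapunov exponents are fixed by what happens when two clusters exchange their firing order. For weak coupling, the cumulative cluster sizes enter the spectrum through \eqref{spec}. Under the sign conditions of Theorem~\ref{t2}, a cluster that holds at least half of the neurons makes all $M-1$ relative phases unstable. This gives a class of networks in which frequency clusters are typically chaotic, as Bick and Ashwin suggested for a different class. Near fusion, Theorem~\ref{t3} shows that the beating mechanism proposed in \cite{Roehr} can produce an irregular slow rhythm without noise.

The results have limits. They are asymptotic in $\delta$, and we give no numerical bound on how small $\delta$ must be. The exponents in Theorems~\ref{t1} and~\ref{t2} are of order $\delta$, and they do not by themselves imply visible irregularity of the mean field. Theorem~\ref{t3} does give such irregularity, but for selected sizes and internally synchronous groups, and its stability against splitting is linear only. For HH neurons, the remaining hypotheses concern single periodic orbits and their phase responses. We have not verified them, and this would probably require validated numerics.

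\end{document}
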